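# Counterfactual Structural Causal Bandits Beyond Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram can rule out actions before a bandit agent tries any of them. Park and Lee (2026a) characterized the possibly-optimal actions among *realizable* counterfactuals, which run each mechanism at most once on a unit. We remove the realizability hypothesis. An arbitrary nested counterfactual action is the unique optimum of some compatible model if and only if a subgraph of the diagram, read off from the action, has an empty interventional border. Although doubly exponentially many actions can pass this test, each has a witnessing model that needs only 256 values per variable beyond those the action assigns. We also characterize possible optimality under arbitrary restrictions on where the agent may act, determine exactly how many runs of each mechanism can be useful, and enumerate the realizable candidates with polynomial delay.

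## 1 Introduction

The third layer of the *Pearl Causal Hierarchy* (Bareinboim et al., 2022) describes one unit under several incompatible conditions. Part of this layer is open to experiment. If the input received by each mechanism can be overwritten, a counterfactual can be sampled provided that no mechanism has to run under two regimes (Raghavan and Bareinboim, 2025). Such counterfactuals are called *realizable*.

The restriction disappears when mechanisms can be replayed. A simulator with stored random seeds can rerun a component on the same unit with different inputs, and path patching does so inside neural networks (Goldowsky-Dill et al., 2023). In these systems every nested counterfactual is an executable action.

Work on *structural causal bandits* asks which actions are worth exploring when only the diagram is known. Lee and Bareinboim (2018; 2019) answered this for ordinary interventions. Park and Lee (2026a, Thm. 2) proved that a realizable counterfactual action is possibly optimal exactly when its *counterfactual regime graph* has an empty interventional border. Their revised account (2026b, Thm. 14) also concerns realizable actions. Realizability matters in their argument because it turns an action into a single modified causal model. One cannot simply make a new variable for each replay, since the copies must keep the same mechanism.

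**Example (calibrating a simulated assay).** A sample $X$ produces a reading $Z$, which reaches the outcome $Y$ both directly and through a calibration report $W$. For independent fair bits $U,N$, let
$$X=U,\qquad Z=X\oplus N,\qquad W=Z,\qquad Y=\mathbb I\{Z\oplus W=U\}.$$
A single reading is independent of $U$, because the offset $N$ masks it. Every realizable action therefore has mean $1/2$. The counterfactual $Y_{W_{x=0}}$ runs the assay a second time, on a blank sample, and sends that reading to the report. The offset cancels and the mean is $1$.

**Contributions.**

- We characterize possible optimality for **all nested counterfactual actions**, with witnesses that need only a constant number of spare values per variable (Thm. 1).
- We give an exact criterion for **restricted capabilities** (Thm. 2). It covers missing counterfactual mediators, a limitation named by Park and Lee (2026a), and yields the exact number of useful replays (Cors. 2 and 3).
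- We replace their $\mathcal O(|\mathbf V|^2 2^{|\mathbf E|})$ enumeration by one with **delay** $\mathcal O(|\mathbf E|^2)$ between outputs (Thm. 3).

Proofs not given in the text are in Appendix B.

## 2 Preliminaries

A structural causal model (SCM) has endogenous variables $\mathbf V$ with finite domains $\mathcal D_V$, exogenous variables $\mathbf U$, and mechanisms $f_V(\mathbf{pa}_V,\mathbf u_V)$. It *conforms* to an acyclic diagram $\mathcal G=\langle\mathbf V,\mathbf E\rangle$ if the endogenous arguments of $f_V$ are the parents $\mathrm{Pa}(V)$, and $\mathbf U_{\mathbf A}$ is independent of $\mathbf U_{\mathbf B}$ whenever $\mathbf A,\mathbf B$ are disjoint and no bidirected edge joins them. All SCMs below conform to $\mathcal G$. The reward $Y$ is real-valued. We discard its non-ancestors, so $\mathbf V=\mathrm{An}(Y)$.

Let $\mathcal H$ be a subgraph in which every vertex is an ancestor of $Y$. Following Lee and Bareinboim (2018), its *territory* $\mathbf T=\mathsf{MUCT}(\mathcal H,Y)$ is the smallest set that contains $Y$ and is closed under taking children and bidirected neighbors in $\mathcal H$. Its *interventional border* is $\mathsf{IB}(\mathcal H,Y)=\mathrm{Pa}(\mathbf T)_{\mathcal H}\setminus\mathbf T$. Every vertex has a directed path into $\mathbf T$, so the border is empty exactly when $\mathbf T=\mathbf V(\mathcal H)$.

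## 3 Nested Counterfactual Structural Causal Bandits

The agent knows $\mathcal G$ but not the SCM. In each round it chooses a nested counterfactual $Y_{\mathbf X_*}$ and receives its value on a fresh unit. Here $\mathbf X_*$ assigns to each variable in some $\mathbf X\subseteq\mathbf V\setminus\{Y\}$ either a constant or a nested counterfactual of that variable (Correa et al., 2021). The subscripts are allowed to conflict.

### 3.1 Minimal Form of a Counterfactual Action

**Definition 1** (Action). A *$V$-term* is either a constant for $V$ or a *call* $V\langle(t_P)_{P\in\mathrm{Pa}(V)}\rangle$, where each $t_P$ is a $P$-term. On a unit $\mathbf u$, a call has the value $f_V((t_P(\mathbf u))_P,\mathbf u_V)$. An *action* $a$ is a call of $Y$. It is *available* in an SCM if its constants lie in the corresponding domains, and then $\mu_a=\mathbb E[a(\mathbf U)]$.

Every nested counterfactual unfolds to a term with the same value. To unfold $V_{\mathbf X_*}$, unfold the object assigned to $V$ if $V\in\mathbf X$. Otherwise, call $V$ on the unfoldings of the $P_{\mathbf X_*}$ for $P\in\mathrm{Pa}(V)$. Conversely, a call is a nested counterfactual that assigns all parents. The action in the example is
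$$Y\big\langle\, Z\langle X\langle\rangle\rangle,\; W\langle Z\langle 0\rangle\rangle\,\big\rangle. \tag{1}$$

Actions are the path interventions of Shpitser and Tchetgen Tchetgen (2016). An action is *realizable* if it contains at most one distinct call of each variable. These are the edge interventions, and they include the actions admitted by Park and Lee (2026a, Prop. 1).

Unfolding removes all redundancy.

**Proposition 1.** *If $a\neq b$, then $\mu_a\ne\mu_b$ in some SCM.*

*Proof.* For $V\ne Y$, let $\mathcal D_V$ consist of the $V$-terms built from the constants of $a$ and $b$, and let $f_V$ return the formal call of $V$ on its inputs. Let $Y$ indicate that the formal call of $Y$ on its inputs equals $a$. Then $\mu_a=1$ and $\mu_b=0$. $\square$

A *route* is a sequence $(V_0,\dots,V_k)$ with $V_0=Y$ and $V_{j+1}\in\mathrm{Pa}(V_j)$. Its *end* is $V_k$. Routes name positions in an action. A route is *live* in $a$ if following it from the outermost call meets only calls, and it is a *leaf* if it arrives at a constant. Every route that is not live has a leaf as a prefix. Hence an action is determined by its leaves and their constants. The set of live routes is its *shape*, which plays the role of an intervention set.

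### 3.2 Possibly-Optimal Counterfactual Actions

**Definition 2** (Possible optimality). An action $a$ is *possibly optimal* in a class $\mathcal B\ni a$ if, in some SCM, it is available and $\mu_a>\mu_b$ for every other available $b\in\mathcal B$. By default, $\mathcal B$ is the class of all actions.

#### 3.2.1 Graphical Characterization

**Definition 3** (Regime graph). The vertices of $\mathcal H_a$ are the ends of the live routes of $a$. It has the edge $P\to V$ if *some* live route has the form $(\dots,V,P)$. It also has every bidirected edge of $\mathcal G$ between its vertices.

For a realizable action, this amounts to deleting the overridden edges and keeping the ancestors of $Y$, as Park and Lee do. In general $\mathcal H_a$ merges all calls of a variable, and so forgets most of the shape.

A nonempty set $\mathbf S\subseteq\mathbf V(\mathcal H_a)\setminus\{Y\}$ is *detachable* if $\mathcal H_a$ has no directed edge entering $\mathbf S$ from outside and no bidirected edge with exactly one endpoint in $\mathbf S$. Such a set exists exactly when the border is nonempty, and the complement of the territory is then detachable.

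An *entry* of $\mathbf S$ is a live route whose end is its only vertex in $\mathbf S$. An *$\mathbf S$-freezing* of $a$ replaces the call at every entry by a constant, with equal calls receiving equal constants. The next lemma carries the conditioning argument of Lee and Bareinboim (2018) and Park and Lee (2026a) over to terms.

**Lemma 1** (Freezing). *If $\mathbf S$ is detachable, then in every SCM in which $a$ is available, $\mu_a$ is a convex combination of the means of available $\mathbf S$-freezings of $a$.*

*Proof.* Let $\mathbf R=\mathbf V(\mathcal H_a)\setminus\mathbf S$. A live route that meets $\mathbf S$ stays in $\mathbf S$. So the vector $\mathbf C$ of values of the distinct calls at entries is a function of $\mathbf U_{\mathbf S}$. The freezing $a[\mathbf c]$ with constants $\mathbf c$ is a function of $\mathbf U_{\mathbf R}$, and it agrees with $a$ on the event $\mathbf C=\mathbf c$. Independence gives $\mu_a=\sum_{\mathbf c}P(\mathbf C=\mathbf c)\,\mu_{a[\mathbf c]}$. $\square$

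Our main result says that freezing is the only obstruction.

**Theorem 1** (Graphical characterization). *An action $a$, realizable or not, is possibly optimal if and only if $\mathsf{IB}(\mathcal H_a,Y)=\emptyset$. More precisely:*

*(a) If the border is nonempty, then in every SCM in which $a$ is available, some available freezing of $a$ with empty border has mean at least $\mu_a$.*

*(b) Suppose the border is empty. For each $V\neq Y$, prescribe any finite domain containing the constants that $a$ uses for $V$ and at least 256 other values. Then some SCM with these domains and a binary reward has $a$ as its unique optimal action.*

For the action (1), the regime graph is the whole diagram. The territory takes in $X$ through $X\leftrightarrow Y$, and then its descendants, so the action is possibly optimal. Note that $Z\langle0\rangle$ has a constant input and $Z$ is unconfounded. This call still cannot be frozen, because it shares its noise with the other call of $Z$.

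Freezing preserves realizability, so Theorem 1 contains the criterion of Park and Lee. It strengthens their conclusion even for realizable actions. The assigned values are prescribed in advance, and the action also beats all non-realizable competitors. Moreover, their witness (2026a, App. F.5) uses $4^k$ values per variable for $k$ confounders, whereas our overhead does not depend on the graph.

Let $\nu(V)$ be the number of directed paths from $V$ to $Y$.

**Corollary 1** (Exact action space). *Fix the domains of the non-reward variables. If $|\mathcal D_V|\ge\nu(V)+256$ for all $V\ne Y$, the available actions with empty border form the unique smallest set that contains an optimal action of every SCM. Within the realizable class, the same holds if $|\mathcal D_V|\ge|\mathrm{Ch}(V)|+256$. If merely $|\mathcal D_V|\ge257$, every shape with empty border is the shape of the unique optimal action of some SCM.*

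*Proof.* An action uses at most $\nu(V)$ constants for $V$, and a realizable action uses at most $|\mathrm{Ch}(V)|$. Any shape can be filled in with one constant per variable. Apply Theorem 1. $\square$

#### 3.2.2 Restricted Capabilities

A *menu* is a class of actions closed under applying arbitrary maps, not necessarily injective, to the constants of each variable. A menu may restrict where the agent acts, which constants must coincide, and how often mechanisms run. It does not restrict which values can be written.

A freezing of $a$ is *generic* if distinct calls receive distinct constants, none of which occurs in $a$.

**Theorem 2** (Arbitrary menus). *For an action $a$ in a menu $\mathcal B$, the following are equivalent.*

1. *$a$ is possibly optimal in $\mathcal B$.*
2. *There is no detachable set $\mathbf S$ for which $\mathcal B$ contains a generic $\mathbf S$-freezing of $a$.*
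3. *For each $\delta>0$, some SCM with binary reward has $\mu_a=1$ and $\mu_b\le\delta$ for all other available $b\in\mathcal B$.*

For instance, suppose the agent can apply $do$ to the variables in a set $\mathbf M$, and has counterfactual mediators that override the edges in a set $\mathbf E^\circ$. An override takes precedence over $do$. Call an edge $P\to V$ *locked* if $P\notin\mathbf M$ and the edge is not in $\mathbf E^\circ$. Obtain $\mathcal H_a^+$ from $\mathcal H_a$ by adding $P\leftrightarrow V$ for each of its locked edges.

**Corollary 2** (Missing mediators). *An action $a$ of this agent is possibly optimal among the agent's actions if and only if $\mathsf{IB}(\mathcal H_a^+,Y)=\emptyset$.*

The case $\mathbf E^\circ=\emptyset$ is the setting of Lee and Bareinboim (2019). The case with all mediators is that of Park and Lee (2026a).

We next determine when replays help. With $\mathbf T=\mathsf{MUCT}(\mathcal G,Y)$, define for $V\ne Y$
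$$r^\star_V=\begin{cases}0&V\notin\mathbf T,\\ 1&V\in\mathbf T,\ \mathrm{Pa}(V)=\emptyset,\\ \nu(V)&V\in\mathbf T,\ \mathrm{Pa}(V)\neq\emptyset.\end{cases}$$

**Corollary 3** (Replay budget). *Allow at most $r_V$ distinct calls of each $V\neq Y$. If $r_V\ge r_V^\star$ for all $V$, every SCM has an optimal action within the budget. Otherwise, for each $\delta>0$, there is an SCM with binary reward in which some action has mean $1$ and every action within the budget has mean at most $\delta$.*

*In particular, realizable actions suffice in every SCM exactly when each vertex of $\mathbf T\setminus\{Y\}$ that has a parent has a unique directed path to $Y$.*

Theorem 1 gives small domains and Theorem 2 gives large gaps. No theorem can give both. Let $\mathcal G_n$ have the edges $X_{i-1}\to X_i$ and $X_{i-1}\to W_i\to X_i$ for $1\le i\le n$, together with $X_n\to Y$ and $X_0\leftrightarrow Y$.

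**Proposition 2.** *The diagram $\mathcal G_n$ has a family of $2^{2^n-2}$ actions with empty border that use no constant other than $0$. Fix $d\ge2$. If each of them beats all other actions by at least $\Delta>0$ in some SCM with domains $\{0,\dots,d-1\}$ and binary reward, then $\log(1/\Delta)=\Omega_d(2^n/n)$.*

#### 3.2.3 Algorithmic Approach: Enumeration with Polynomial Delay

The shape of a realizable action consists of all routes along the directed edges of its regime graph. We identify it with that edge set. To enumerate realizable shapes, let $\Omega$ be the set of directed edges of $\mathcal G$. To enumerate all shapes, let $\Omega$ be the set of routes other than $(Y)$.

For $\mathbf F\subseteq\Omega$, take the largest shape contained in $\mathbf F$ and compute the territory of its regime graph. Let $\mathrm{core}(\mathbf F)$ be the part of that shape lying within the territory.

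**Algorithm 1.** Run $\mathrm{LIST}(\mathrm{core}(\Omega),\emptyset)$, where $\mathrm{LIST}(\mathbf F,\mathbf I)$ is as follows.

1. If $\mathbf I=\mathbf F$, output $\mathbf F$ and return.
2. Choose $e\in\mathbf F\setminus\mathbf I$ and set $\mathbf F'=\mathrm{core}(\mathbf F\setminus\{e\})$.
3. If $\mathbf I\subseteq\mathbf F'$, run $\mathrm{LIST}(\mathbf F',\mathbf I)$.
4. Run $\mathrm{LIST}(\mathbf F,\mathbf I\cup\{e\})$.

**Theorem 3.** *Algorithm 1 outputs exactly the shapes of the chosen kind that have empty border, each once, with delay $\mathcal O(|\Omega|(|\Omega|+|\mathbf E|))$. For realizable shapes the delay is $\mathcal O(|\mathbf E|^2)$.*

## 4 Limitations

**Very small domains.** The pruning in Theorem 1(a) is valid on all domains. Its exactness is proved only when spare values exist, and we have not optimized the number 256. We leave open whether the criterion is exact for all nested actions on binary domains. Theorem 2 and its corollaries let the witness choose its domains, as the definition of Park and Lee does.

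**Scope of the model.** The diagram is known, and non-realizable actions require a system that can be replayed. Actions write constants or pass on the outputs of mechanisms. Policies that compute other functions of observed values are not covered.

## 5 Conclusion

The empty-border criterion decides possible optimality for every nested counterfactual action, once the calls of each variable are merged into one vertex. A constant number of spare values is enough to witness it. The freezing operation behind the criterion also settles restricted capabilities and replay budgets, and it leads to an enumeration of the realizable candidates with polynomial delay.

## A Related Works

**Structural causal bandits.** The closest work is that of Park and Lee (2026a; 2026b), from which we take the regime graph and the form of the criterion. Both of their enumeration algorithms run through all choices of overridden edges. Territories, borders, and parity checks around confounded loops are due to Lee and Bareinboim (2018). Other extensions treat conditional interventions (Simoes et al., 2026) and several rewards (Elahi et al., 2026). Bareinboim et al. (2015) use a unit's natural decision as a context, which is a different use of the third layer.

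**Path-specific effects.** A variable with two distinct calls corresponds to a recanting witness (Avin et al., 2005). Shpitser and Tchetgen Tchetgen (2016) organize node, edge and path interventions into a hierarchy and study their identification. Our question is which of them can be optimal.

**Proof techniques.** Multiplying two independent replicas to obtain a squared mean is the idea of double sampling (Baird, 1995) and of multi-observation elicitation (Casalaina-Martin et al., 2017). Here a competitor can write constants that bias the two replicas in opposite directions, and most of Appendix B.1 is devoted to preventing this. Proposition 1 and Theorem 2 use term models, in the spirit of the canonical databases of Chandra and Merlin (1977). Algorithm 1 is backtracking with an exact extension test (Read and Tarjan, 1975).

## B Omitted Proofs

A *source* $\sigma$ is a vertex or a bidirected edge of $\mathcal G$. It is *at* $V$ if it equals $V$ or has $V$ as an endpoint. Our witnesses use mutually independent exogenous variables. Each belongs to one source and is read only by the variables which that source is at. The witnesses therefore conform to $\mathcal G$.

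### B.1 Proof of Theorem 1

**Part (a).** Let $\mathbf T$ be the territory of $\mathcal H_a$, and apply Lemma 1 with $\mathbf S=\mathbf V(\mathcal H_a)\setminus\mathbf T$. A live route that ends in $\mathbf T$ lies within $\mathbf T$, since $\mathbf T$ is closed under children. Hence every $\mathbf S$-freezing has regime graph $\mathcal H_a[\mathbf T]$. The closure that generates $\mathbf T$ from $Y$ uses only edges of this graph, so its border is empty.

**Part (b).** We build two independent statistics whose means vanish under $a$. Under any other action, both means will be nonzero and have the same sign. The reward penalizes their product. The hypothesis on the border enters only through the following lemma.

**Lemma 2.** *If $\mathsf{IB}(\mathcal H_a,Y)=\emptyset$, there is a linear order $\prec$ on $\mathbf V$ with the following property. For every vertex $P\ne Y$ of $\mathcal H_a$, there are live routes $\rho,\pi$ of $a$ and a source $\sigma$ such that*

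- *every vertex of $\rho$ strictly precedes $P$;*
- *$P$ lies on $\pi$;*
- *$\sigma$ is at the end of $\rho$ and at the end of $\pi$.*

*Proof.* We grow an ordered set $\mathbf W$ from $\{Y\}$, keeping each member the end of a live route contained in $\mathbf W$. While $\mathbf W\ne\mathbf V(\mathcal H_a)$, the empty border gives $M\in\mathbf W$ and $V\notin\mathbf W$ with $M\to V$ or $M\leftrightarrow V$ in $\mathcal H_a$. Let $\rho$ be a live route within $\mathbf W$ that ends at $M$.

If $M\to V$, take a live route $\pi=(\dots,V,M)$ and let $\sigma=M$. Otherwise take a live route $\pi$ ending at $V$ and let $\sigma$ be the bidirected edge. Append the vertices of $\pi$ outside $\mathbf W$, which include $V$, in any order. The triple $(\rho,\pi,\sigma)$ serves for each of them, and the prefixes of $\pi$ maintain the invariant. Finally, append the vertices outside $\mathcal H_a$. $\square$

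**Step 1: mechanisms.** For $V\neq Y$, call a value *reserved* if $a$ uses it as a constant for $V$, and *spare* otherwise. A *state* is a tuple $(\alpha,\kappa,\tau,\gamma)\in\{\pm1\}^4$. Fix a surjection that decodes each spare value as a pair of states, one for each of two *replicas*. This is possible because there are $16^2=256$ pairs.

Every mechanism, including $f_Y$, computes one state per replica. For $V\ne Y$, it then returns a fixed spare value that decodes to this pair. The replicas follow the same rules with independent noise, so we describe one.

The noise includes the following independent fair signs: a *key* $K_\sigma$ for each source, a *tag* $T_V$ for each variable, and four *junk* signs for each variable, one per coordinate. The state is divided into three *tracks*. The table lists the *options* at $V$. In it, $P$ ranges over the parents of $V$, $\sigma$ over the sources at $V$, and $c$ over the reserved values of $P$. A subscript $P$ refers to the state decoded from the input for $P$.

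| Track | Option | Result |
|---|---|---|
| reference, $\alpha$ | $\mathrm{copy}(P)$ | $\alpha_P$ |
| | $\mathrm{emit}(\sigma)$ | $K_\sigma$ |
| | $\mathrm{test}(P,c)$ | $+1$ if the input for $P$ equals $c$ |
| carrier, $(\kappa,\tau)$ | $\mathrm{copy}(P)$ | $(\kappa_P,\tau_P)$ |
| | $\mathrm{stamp}(P)$ | $(\kappa_P,T_V)$ |
| | $\mathrm{emit}(\sigma)$ | $(K_\sigma,T_V)$ |
| probe, $\gamma$ | $\mathrm{copy}(P)$ | $\gamma_P$ |
| | $\mathrm{emit}$ | $T_V$ |

Options at different variables or on different tracks count as different. List all options so that the reference copies come last, sorted by the position of their argument $P$ in $\prec$. Give the $j$-th option the *cost* $2^j$, and give a set of options the sum of their costs. Distinct sets then have distinct costs, and each option costs more than all earlier options together.

Each variable has an independent private *selector* for each track. It picks an option of cost $w$ with probability $\varepsilon^{w}$, and otherwise idles. Here $\varepsilon>0$ is small and will be fixed at the end. A track takes its junk signs at $V$ if the selector idles, if a test fails, or if a copy or stamp meets a reserved input.

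Calls of non-reward variables always return spare values. So whether an input is reserved, and whether a test succeeds, depends on the action alone. Under any action, the states of one replica are therefore functions of that replica's noise. In particular, **the two states at $Y$ are independent under every action**.

**Step 2: traces.** A *trace* of a track is a route $(V_0,\dots,V_k)$ with one option of that track at each $V_j$, where for $j<k$ the option is $\mathrm{copy}(V_{j+1})$ or $\mathrm{stamp}(V_{j+1})$. A trace is determined by its set of options. The vertices of a route are distinct, so the selectors pick all these options with probability exactly $\varepsilon^{\mathrm{cost}}$.

Fix an available action $b$ and a replica $i\in\{1,2\}$, and let $(\alpha,\kappa,\tau,\gamma)$ now denote the state at $Y$. On each track, follow the selected options from $Y$ for as long as they copy or stamp along live routes of $b$. Either this stops at junk, or it gives a trace of one of three kinds:

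- *emitting*: the last option is an emit;
- *testing*: the last option is a test that succeeds;
- *forged*: the last option is a copy or stamp that reads a spare constant at a leaf of $b$.

Keys and junk have mean zero, so
$$\mathbb E_b[\alpha]=L_b+F^i_b. \tag{2}$$
Here $L_b$ is the sum of $\varepsilon^{\mathrm{cost}}$ over the testing traces. These correspond bijectively to the pairs consisting of a leaf of $b$ and a reserved constant held there. The term $F_b^i$ is a sum of $\pm\varepsilon^{\mathrm{cost}}$ over the forged reference traces, with signs that may depend on $i$. Note that $F_a^i=0$.

An emitting carrier trace delivers the tag of its stamping variable nearest to $Y$, or of its last variable if it has no stamp. A *matching triple* consists of

- a reference trace and a carrier trace, both ending in $\mathrm{emit}(\sigma)$ for the same $\sigma$; and
- a probe trace ending in an emit at the variable whose tag the carrier trace delivers.

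This notion does not depend on $b$. Let $Q_b$ be the sum of $\varepsilon^{\mathrm{cost}}$ over the matching triples whose three routes are live in $b$. We claim that
$$\mathrm{Cov}_b(\alpha,\kappa\tau\gamma)=Q_b. \tag{3}$$

To prove this, condition on all selectors. Each of $\alpha,\kappa$ is then a key, a constant, or a junk sign of its own coordinate. Each of $\tau,\gamma$ is a tag, a constant, or a junk sign of its own coordinate. Thus $(\alpha,\kappa)$ is conditionally independent of $(\tau,\gamma)$, and the conditional covariance equals $\mathrm{Cov}(\alpha,\kappa)\,\mathbb E[\tau\gamma]$.

The first factor is $1$ if $\alpha$ and $\kappa$ are the same key, and $0$ otherwise. In the former case the carrier trace is emitting, so $\tau$ is a tag. The second factor is then $1$ if $\gamma$ is the same tag, and $0$ otherwise. Hence the conditional covariance has mean $Q_b$.

Finally, the conditional mean of $\alpha$ depends only on the reference selectors, and that of $\kappa\tau\gamma$ only on the other selectors. These conditional means are independent, so the law of total covariance gives (3).

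**Step 3: the reward.** In replica $i$, put
$$Z^i=(\alpha-L_a)(1+\kappa\tau\gamma)-Q_a .$$
The constants $L_a$ and $Q_a$ are probabilities, so $|Z^i|\le5$. Using a private coin, let $Y=1$ with probability $\frac12-Z^1Z^2/50$, and $Y=0$ otherwise. By independence of the replicas, together with (2) and (3),
$$\mu_b=\frac12-\frac{\mathbb E_b[Z^1]\,\mathbb E_b[Z^2]}{50},\qquad \mathbb E_b[Z^i]=(L_b-L_a+F^i_b)(1+\eta^i_b)+Q_b-Q_a, \tag{4}$$
where $\eta_b^i=\mathbb E_b[\kappa\tau\gamma]$. In particular, $\mu_a=\frac12$. Also $\eta^i_b\to0$ as $\varepsilon\to0$, because the carrier selector at $Y$ idles with probability tending to one.

**Step 4: forged traces are negligible.** A *discrepancy* of $b$ is a testing trace or a matching triple that is counted for exactly one of $a$ and $b$. Then $L_b-L_a+Q_b-Q_a$ is a sum of terms $\pm\varepsilon^{\mathrm{cost}}$, one per discrepancy, and it is the same in both replicas. Distinct discrepancies have distinct sets of options, hence distinct costs.

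**Claim.** *For each forged reference trace of $b$, there is a discrepancy of strictly smaller cost.*

*Proof.* Let $\lambda=(V_0,\dots,V_k)$ be the leaf that the trace reads. The trace consists of the reference options $\mathrm{copy}(V_j)$ at $V_{j-1}$, for $1\le j\le k$.

Suppose first that $\lambda$ is not live in $a$. Then some prefix $(V_0,\dots,V_j)$ is a leaf of $a$, with a reserved constant $c$. In $b$, this prefix is live or holds a spare value. The testing trace for this leaf and $c$ is therefore a discrepancy. It uses the first $j-1$ options of the forged trace, followed by a test. That test costs less than the $j$-th option of the forged trace, as required.

Suppose instead that $\lambda$ is live in $a$. Apply Lemma 2 to $P=V_k$ to obtain $\rho,\pi,\sigma$, and form the following matching triple.

- The reference trace copies along $\rho$ and ends in $\mathrm{emit}(\sigma)$.
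- The carrier trace follows $\pi$ and ends in $\mathrm{emit}(\sigma)$. It stamps at $P$ unless $P$ is the end of $\pi$, and it copies elsewhere.
- The probe trace copies along $\lambda$ and emits at $P$.

All three routes are live in $a$, but $\lambda$ is not live in $b$. So the triple is a discrepancy. Its only reference copies have arguments on $\rho$, and these strictly precede $P$. All its options are thus listed before the reference option $\mathrm{copy}(P)$ at $V_{k-1}$. Together they cost less than that one option of the forged trace. $\square$

**Step 5: conclusion.** Let $b\ne a$. If $b$ has a spare constant, then it has a forged reference trace, and the Claim gives a discrepancy. Otherwise all its constants are reserved. Since an action is determined by its leaves and their constants, some testing trace is then a discrepancy.

Let $w$ be the least cost of a discrepancy, and let $s\in\{\pm1\}$ be the sign of its term. The Claim gives $F_b^i=o(\varepsilon^w)$. Moreover $L_b-L_a=\mathcal O(\varepsilon^w)$. By (4),
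$$\mathbb E_b[Z^i]=s\,\varepsilon^w+o(\varepsilon^w)\quad(i=1,2),\qquad\text{so}\qquad \mu_b=\frac12-\frac{\varepsilon^{2w}}{50}\,(1+o(1)).$$
Only finitely many actions are available. A single sufficiently small $\varepsilon$ therefore gives $\mu_b<\frac12=\mu_a$ for all $b\neq a$. $\square$

### B.2 Proof of Theorem 2

**(3) ⇒ (1).** Take $\delta<1$.

**(1) ⇒ (2).** Every $\mathbf S$-freezing is obtained from a generic one by mapping constants. A menu that contains a generic $\mathbf S$-freezing thus contains all $\mathbf S$-freezings. They differ from $a$, so Lemma 1 prevents $a$ from being the unique optimum.

**(2) ⇒ (3).** Choose an integer $q\ge1/\delta$. Give each source an independent variable $N_\sigma$, uniform on $\{1,\dots,q\}$. For a noise vector $n$, write $n_V=(n_\sigma)_{\sigma\text{ at }V}$.

In topological order, let $\mathcal D_V$ for $V\neq Y$ consist of the constants of $a$ for $V$ and of all *records* $(V,n_V,\mathbf x)$ with $\mathbf x\in\mathcal D_{\mathrm{Pa}(V)}$. Records are taken to be distinct from the constants of $a$. Each mechanism forms the record of its noise and inputs, and for $V\ne Y$ returns it. Write $[t]_n$ for the record formed by a call $t$ under noise $n$. The reward is $1$ if the record formed at $Y$ equals $[a]_{n'}$ for some $n'$, and $0$ otherwise. Then $\mu_a=1$.

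Suppose that $b\neq a$ is available and $\mu_b>1/q$. We show that $b$ is a generic freezing of $a$, so that $b\notin\mathcal B$.

Whenever $b$ is rewarded under $n$, we have $[b]_n=[a]_{n'}$ for some $n'$. Compare the two records from the outside in. Since no constant of $a$ is a record, we find:

- Every live route of $b$ is live in $a$, and its end $V$ satisfies $n_V=n'_V$.
- At each leaf of $b$, either $a$ has the same constant, or $a$ has a call $t$ and the constant of $b$ is $[t]_{n'}$.

Call the leaves of the second kind *replaced*. They are the leaves of $b$ that are live in $a$, so they do not depend on $n$. At least one exists, because $b\ne a$. Let $\mathbf S$ be the set of variables called anywhere in the corresponding terms $t$, and let $\mathbf R=\mathbf V(\mathcal H_b)$. Then $\mathbf S\cup\mathbf R=\mathbf V(\mathcal H_a)$ and $Y\in\mathbf R$.

For $V\in\mathbf S$, the vector $n'_V$ is written in a constant of $b$. If some source $\sigma$ were at a variable of $\mathbf S$ and also at a variable of $\mathbf R$, a reward would require one fixed value of $N_\sigma$. This would give $\mu_b\le1/q$. So $\mathbf S$ and $\mathbf R$ are disjoint, and no bidirected edge joins them.

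A live route of $a$ that ends in $\mathbf S$ is consequently not live in $b$, so it has a replaced leaf as a prefix. Its live extensions then also end in $\mathbf S$. Hence no edge of $\mathcal H_a$ enters $\mathbf S$. Thus $\mathbf S$ is detachable, and its entries are exactly the replaced leaves.

Finally, $t\mapsto[t]_{n'}$ is injective on the calls in $a$, since erasing the noise recovers $t$. Its values are not constants of $a$. So $b$ is a generic $\mathbf S$-freezing. $\square$

### B.3 Proofs of Corollaries 2 and 3

*Corollary 2.* The agent's actions form a menu of realizable actions. Let $\mathbf S$ be detachable for $a$. If an edge of $\mathcal H_a$ leaving $\mathbf S$ is locked, the menu contains no $\mathbf S$-freezing, because a locked edge never carries a constant.

Otherwise, choose a new constant $c_P$ for each $P\in\mathbf S$ that has an edge of $\mathcal H_a$ leaving $\mathbf S$. If $P\in\mathbf M$, add $do(P=c_P)$. If $P\notin\mathbf M$, override those edges with $c_P$. Existing overrides are kept. Since $P$ has only one distinct call, the result is a generic $\mathbf S$-freezing.

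By Theorem 2, $a$ therefore fails to be possibly optimal exactly when some detachable set has no locked edge leaving it. Such sets are precisely those that are detachable in $\mathcal H_a^+$, and one exists exactly when $\mathsf{IB}(\mathcal H_a^+,Y)\ne\emptyset$. $\square$

*Corollary 3.* By Theorem 1(a), every SCM has an optimal action $a$ with empty border. Territories grow with the graph, so $\mathbf V(\mathcal H_a)\subseteq\mathbf T$. An action has at most $\nu(V)$ distinct calls of $V$, and at most one if $V$ has no parents. This proves sufficiency.

Now suppose $r_V<r^\star_V$, so that $V\in\mathbf T$. Take an action whose live routes are all the routes ending in $\mathbf T$. Its regime graph is $\mathcal G[\mathbf T]$, which has empty border. If $V$ has no parents, this action already exceeds the budget.

Otherwise, fix a route $\lambda_0$ ending at $V$. At every other route $\lambda$ ending at $V$, replace all arguments of the call by constants used nowhere else. There are now $\nu(V)$ distinct calls of $V$. The regime graph is unchanged: a lost live route properly extends some such $\lambda$, and exchanging that prefix for $\lambda_0$ gives a live route with the same last edge.

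In both cases we have an action that exceeds the budget and has no detachable set. Apply Theorem 2 to the menu of all actions. The last assertion of the corollary is the case $r_V\equiv1$. $\square$

### B.4 Proof of Proposition 2

There are $2^n$ routes ending at $X_0$. Keep two of them live, one through each edge out of $X_0$, and keep live all routes that end elsewhere. Each of the remaining $2^n-2$ routes may be live or hold the constant $0$. All resulting actions have regime graph $\mathcal G_n$, whose border is empty.

All means are determined by the laws of $2n+1$ independent objects: the random function $f_V(\cdot,\mathbf U_V)$ of each of the $2n$ unconfounded variables, and the pair $(X_0,f_Y(\cdot,\mathbf U_Y))$. Each object takes at most $d^{d^2}$ values. An SCM thus gives a vector of probabilities in $[0,1]^p$, where $p=(2n+1)d^{d^2}$.

If two such vectors differ by at most $\Delta/p$ in each coordinate, the product laws are within total variation distance $\Delta/2$. Every mean then differs by at most $\Delta/2$, so the two models cannot have different optimal actions with margin $\Delta$. Covering $[0,1]^p$ by cubes of side $\Delta/p$ gives
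$$2^{2^n-2}\le(1+p/\Delta)^p .$$
Taking logarithms proves the bound. $\square$

### B.5 Proof of Theorem 3

Call a subset of $\Omega$ *good* if it is a shape with empty border. As in the proof of Theorem 1(a), $\mathrm{core}(\mathbf F)$ is a good subset of $\mathbf F$.

It also contains every good subset $\mathbf J$ of $\mathbf F$. Indeed, the regime graph of $\mathbf J$ is a subgraph of the regime graph of the largest shape in $\mathbf F$. All its vertices are reached from $Y$ through children and bidirected neighbors, so they lie in the territory of the larger graph.

We show by induction on $|\mathbf F\setminus\mathbf I|$ that, for good $\mathbf F\supseteq\mathbf I$, the procedure $\mathrm{LIST}(\mathbf F,\mathbf I)$ outputs exactly the good sets between $\mathbf I$ and $\mathbf F$, each once. Line 1 handles $\mathbf I=\mathbf F$. Otherwise, the good sets that omit $e$ are exactly those between $\mathbf I$ and $\mathbf F'$, and line 3 lists them. Line 4 lists those that contain $e$. Since $\mathrm{core}(\Omega)$ contains every good set, the algorithm is correct.

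Every invocation produces at least one output, namely its own $\mathbf F$, and the recursion has depth at most $|\Omega|$. So only $\mathcal O(|\Omega|)$ invocations are entered or left before the first output, between consecutive outputs, and after the last. Each computes at most one core. With routes stored as a prefix tree, this takes time $\mathcal O(|\Omega|+|\mathbf E|)$ by graph search. $\square$
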